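\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Plo}{\underline\Pi}
\newcommand{\Pup}{\overline\Pi}

\title{Tastes as Segments:\\ Surplus Bounds for Multidimensional Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the division of surplus in multidimensional monopoly screening by comparing it with market segmentation in one dimension. Valuations are linear and bounded, cost is convex and type independent, and the type distribution is otherwise arbitrary. Fix a one-good Mussa--Rosen benchmark. Every multiproduct outcome is matched in profit, and weakly exceeded in consumer surplus, by a segmentation of the benchmark market with the same distribution of first-best surplus, if and only if first-best surplus is convex in type when measured in units of benchmark value. Each technology with gains from trade has a tightest such benchmark. For a seller of arbitrarily many varieties with a common quality cost, we find the entire surplus set given the distribution of first-best surplus: it is the region under the segmentation frontier. Two goods, with a suitable cost, reach this frontier when the distribution has finite support. When market composition is free up to a cap on first-best surplus, no technology satisfying the condition attains a payoff outside the one-good surplus set, which is convex without any curvature assumption beyond convexity of cost.
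\end{abstract}

\section{Introduction}

Buyers of most products differ in what they want as well as in how much they want it. The seller then faces a multidimensional screening problem, whose solution is known only for special distributions of types. This makes it hard to say how much surplus private information secures for buyers. Consumer surplus is not the value of the seller's program, so even a good approximation of her profit need not tell us much about it.

\mbox{Kyriazis (2026)} characterizes the payoffs that screening can generate as the distribution of a one-dimensional type varies. He treats the composition of a market and its segmentation as two separate instruments. We ask for the limits of surplus when types and products have many dimensions, and find that the two instruments merge. Given the distribution of first-best surplus, the most that unobserved differences in taste can do for consumers is what observed segments can do in one dimension.

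We study a seller with a convex, type-independent cost who faces a buyer with linear, bounded valuations. Let $S(\theta)$ be the first-best surplus of type $\theta\in\R^n$. Let $\pi(r)$ be the first-best surplus of value $r$ in a one-good benchmark. The index $\pi^{-1}(S(\theta))$ assigns to each buyer the benchmark value with the same gains from trade.

Our first result is a comparison theorem. If this index is convex, then for every market and every optimal menu, some segmentation of the corresponding benchmark market yields the same profit and at least as much consumer surplus. Convexity is also necessary. Without it, the comparison already fails in a market with two types. The theorem does not require the cost to be separable, homogeneous, or smooth, and it allows any pattern of bunching. Every technology with gains from trade has a tightest benchmark, and the resulting bound is computed from a convex program in one dimension.

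Our second result shows that the bound is sharp over this class of technologies. Suppose that the seller offers many varieties with a common cost of quality, and that only the distribution of first-best surplus is known. The attainable payoffs are then exactly the region under the segmentation frontier. When the distribution has finite support, a two-good technology reaches the whole frontier.

To illustrate, take any quadratic cost and suppose that the index is uniform on $[0,1]$. With one good, consumer surplus is $1/24$. With any number of goods and any tastes it is at most $1/18$, and this number is approached as the number of goods grows.

Our third result lets the distribution vary freely, subject to a cap on first-best surplus. Under the convexity condition, additional dimensions now add no payoffs to the one-good surplus set. Each Pareto efficient point of that set also determines the distribution of first-best surplus, whichever technology attains it. The proof shows that the one-good composition problem is concave when written in terms of the distribution of virtual values.

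\subsection{Related literature}

The question comes from Kyriazis (2026) and, for an indivisible good, from Condorelli and Szentes (2020). Kyriazis proves convexity of the one-good surplus set and uniqueness of efficient markets under restrictions on the third derivative of cost. For private values and a feasible zero type, Theorem~\ref{thm:composition} removes these restrictions and extends the bounds to many goods. He also treats type-dependent costs and positive minimum types, which we do not. Bergemann, Heumann, and Morris (2023) characterize surplus shares for one good with isoelastic cost.

Bergemann, Brooks, and Morris (2015) describe the outcomes of segmentation for an indivisible good. Haghpanah and Siegel (2022) show that screening can put part of their triangle out of reach. The closest work on our benchmark is Bergemann, Heumann, and Wang (2026), who reduce consumer-optimal segmentation of a Mussa--Rosen market to the choice of an inverse hazard rate under a majorization constraint. They also discuss discrete types and other efficient outcomes. Proposition~\ref{prop:formula} is a dual form of their characterization, and inequality \eqref{eq:tail} is a finite version of their constraint. We give a proof because we need arbitrary distributions, costs, and welfare weights. Our contribution is to identify the multidimensional problems that this frontier governs, and to show that it does so sharply.

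Armstrong (1996), Haghpanah and Hartline (2014), and Yang (2026) give conditions on preferences or their distribution under which simple multiproduct menus are optimal. We leave the distribution free and do not solve for the menu. We use the first-order condition of Rochet and Chon\'e (1998), tested only against menus that generalize Armstrong's cost-based tariffs. The tightest benchmark comes from Debreu's (1976) least concave utility. Our zero-rent construction uses damaged goods in the sense of Deneckere and McAfee (1996).

\section{Model}

\subsection{Preferences, cost, and first-best surplus}

A seller supplies an allocation $x\in\R^n$ for a transfer $t$ and earns $t-C(x)$. A buyer of type $\theta\in\R^n$ obtains $\theta\cdot x-t$ and has outside option zero. A \emph{technology} is a lower semicontinuous convex function $C:\R^n\to[0,\infty]$ with $C(0)=0$ whose first-best surplus
\[
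 S(\theta):=\sup_x\{\theta\cdot x-C(x)\}
\]
is finite everywhere. Infinite costs represent constraints. Lotteries over bundles of indivisible goods are therefore covered, with one coordinate for each bundle.

A \emph{market} is a probability space of buyers $\omega$ with a bounded measurable type $\theta(\omega)$. A \emph{menu} is a measurable assignment $(x,t)$ such that
\[
 \theta(\omega)\cdot x(\omega)-t(\omega)\geq
 \max\{0,\ \theta(\omega)\cdot x(\omega')-t(\omega')\}
 \qquad\text{for all }\omega,\omega'.
\]
An \emph{outcome} of the market is the pair $(w,p)$ of expected consumer surplus and profit under a profit-maximizing menu. If there are several such menus, each gives an outcome.

\subsection{The one-good benchmark}

A \emph{benchmark} is a technology $c$ for a single quality $s\geq0$, as in Mussa and Rosen (1978), whose surplus function
$\pi(r):=\max_{s\geq0}\{rs-c(s)\}$ is positive for $r>0$. Thus $\pi$ vanishes on $(-\infty,0]$ and is an increasing bijection of $[0,\infty)$. Its right derivative $q$ is the largest efficient quality. The measure $dq$ includes an atom $q(0)$ at zero. The supply graph
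\[
 \mathcal G:=\{(z,s)\in\R_+^2: zs-c(s)=\pi(z)\}
\]
is closed and monotone.

\begin{definition}
The \emph{value index} of type $\theta$ is $\rho(\theta):=\pi^{-1}(S(\theta))\geq0$. The \emph{value distribution} $F$ of a market is the law of $\rho(\theta)$. The benchmark $c$ is \emph{admissible} for $C$ if $\rho$ is convex.
\end{definition}

Fixing $F$ is the same as fixing the distribution of first-best surplus. Throughout, $\bar r>0$ bounds the support of $F$, and $\bar s:=q(\bar r)$.

\subsection{Screening and segmenting a benchmark market}

Let $Q$ be the right-continuous quantile function of $F$. Let $R$ be the least concave majorant of $\widehat R(u):=(1-u)Q(u)$, and let $\phi:=-R'_+$ be the ironed virtual value. Write $\mathcal A$ for the set of nondecreasing functions $a$ on $[0,\bar r]$ with $0\leq a\leq q$, and put $A(r):=\int_0^ra$. We use three standard facts about the benchmark market with type distribution $F$ (Myerson 1981; Wilson 1993; see Kyriazis 2026, Appendix A.1, for atoms and gaps).
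\begin{enumerate}[label=(B\arabic*)]
\item $R$ is continuous, equals $\widehat R$ at $0$ and $1$, and is affine on each component of the open set $\{R>\widehat R\}$. The function $\phi$ is nondecreasing, and $\phi\leq Q$.
\item Maximal profit is
\begin{equation}\label{eq:profit}
 \Plo(F):=\int_0^1\pi(\phi(u))\,du
 =\int_{[0,\bar r]}\max_{P\geq b}\,(P-b)F([P,\infty))\,dq(b).
\end{equation}
For some $a\in\mathcal A$, it is earned by giving type $r$ quality $a(r)$ and rent $A(r)$.
\item In every optimal menu, the quality $s(u)$ at rank $u$ maximizes $\phi(u)s-c(s)$ almost everywhere. Consumer surplus is $\int_0^1(Q-\phi^+)s\,du$.
\end{enumerate}

A \emph{segmentation} of $F$ is a probability distribution over benchmark markets whose type distributions average to $F$, with an optimal menu in each. Let $\mathcal K(F)$ be the set of average payoffs. By Lemma~\ref{lem:compact}, it is compact and convex, and its profits range from $\Plo(F)$ to $\Pup(F):=\E_F\pi(r)$. Define the segmentation frontier and the region under it by
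\begin{align*}
 \Gamma_F(p)&:=\max\{w:(w,p)\in\mathcal K(F)\},\\
 \mathcal R(F)&:=\{(w,p):\Plo(F)\leq p\leq\Pup(F),\ 0\leq w\leq\Gamma_F(p)\}.
\end{align*}

\section{Multidimensional Screening and the Segmentation Frontier}

\begin{theorem}[Comparison with segmentation]\label{thm:main}
For any technology $C$ and benchmark $c$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The benchmark is admissible, that is, $\pi^{-1}\circ S$ is convex.
\item Every outcome of every market lies in $\mathcal R(F)$, where $F$ is the value distribution of the market. That is, some segmentation of $F$ gives the same profit and weakly higher consumer surplus.
\item In every market with two types, maximal profit is at least $\Plo(F)$.
\end{enumerate}
\end{theorem}

Part (iii) concerns only profit and only the simplest markets. It nevertheless implies a bound on consumer surplus in all markets.

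\subsection{Proof outline and discussion}

\paragraph{What admissibility means.}
Convexity of $\rho$ lets us write production as a constant-returns activity together with one input, which we call scale, bought at cost $c$. Each allocation then has a scale $s$. A buyer's value index is the most that one unit of scale can be worth to him, net of the other inputs.

\paragraph{Why the seller's optimality limits rents.}
The seller can always charge for scale and let each buyer choose how to use it. This reproduces any benchmark menu $a\in\mathcal A$. She can also blend such a menu with her optimal one. Since $c$ is convex, blending saves cost when $s$ and $a(r)$ differ. For smooth $c$, optimality therefore requires
\[
 p\ \geq\ \E[ra-A-c(a)]+\E[c(a)-c(s)-c'(s)(a-s)].
\]
The first term is the profit of the benchmark menu. The second is a nonnegative distance between the two scales. Tastes can thus make the allocation more efficient than $a$ only if they also raise profit by a definite amount.

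\paragraph{Why segmentation meets the bound.}
These inequalities hold in each segment of a benchmark market as well. Choose the schedule $a$ that makes the implied welfare bound smallest. Its first-order conditions allow us to assemble segments, from the highest type downward, that attain the bound.

\subsection{Characterization}

For a weight $\beta<1$ on profit, put $\alpha:=1-\beta$ and
\[
 J(r,a;z,s):=\beta\pi(z)+(r-z)(s-\alpha a),\qquad
 H_\beta(r,a):=\max_{(z,s)\in\mathcal G,\ z\leq r}J(r,a;z,s).
\]

\begin{proposition}[The frontier as a convex program]\label{prop:formula}
For every benchmark, every $F$ on $[0,\bar r]$, and every $\beta<1$,
\[
 \max_{(w,p)\in\mathcal K(F)}\{w+\beta p\}
 =\Lambda_F(\beta):=\inf_{a\in\mathcal A}\E_F\bigl[H_\beta(r,a(r))+\alpha A(r)\bigr].
\]
\end{proposition}

\subsection{Choosing the benchmark}

The indivisible good, with $\pi(r)=r^+$, is admissible for every technology because $S$ is convex. It gives the triangle of Bergemann, Brooks, and Morris (2015). Other benchmarks can give a smaller region.

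\begin{proposition}[Admissible benchmarks]\label{prop:benchmarks}
Let $C$ be a technology.
\begin{enumerate}[label=(\roman*)]
\item If $C(x)=c(\|x\|)$ on a closed convex cone, for any norm, and $C=\infty$ elsewhere, then $c$ is admissible.
\item If $C$ is a finite sum of convex functions with values in $[0,\infty]$, each positively homogeneous of some degree in $[1,\eta]$ with $\eta>1$, then $c(s)=s^\eta/\eta$ is admissible.
\item If $S\not\equiv0$, there is a tightest admissible benchmark. For each bounded distribution of first-best surplus, its region $\mathcal R$ is contained in that of every other admissible benchmark.
\end{enumerate}
\end{proposition}

Part (ii) with $\eta=2$ includes the quadratic model of Rochet and Chon\'e (1998). There the bound is explicit.

\begin{corollary}[Quadratic benchmark]\label{cor:quadratic}
Suppose that $c(s)=s^2/2$ is admissible, so that $\rho=\sqrt{2S}$. Let $F$ have a positive density $f$ on an interval, put $h:=(1-F)/f$, and suppose that $(r-2h(r))^+$ is nondecreasing. Every outcome of a market with value distribution $F$ satisfies
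\[
 w\leq\tfrac14\,\E_F\bigl[r^2-\{(r-2h(r))^+\}^2\bigr].
\]
For $C(x)=|x|^2/2$ on $\R^n_+$, markets with value distribution $F$ approach this bound as $n\to\infty$.
\end{corollary}

For the uniform distribution on $[0,1]$, the bound is $\frac14(\frac13-\frac19)=\frac1{18}$. If instead $r\geq2h(r)$ on the whole support, it equals $\E_F[h(r-h)]$, the consumer surplus of the unsegmented benchmark. In that case no pattern of tastes, in any dimension, serves consumers better than pure vertical differentiation.

\section{Geometry of the Surplus Set}

We next ask which points of $\mathcal R(F)$ arise in a single unsegmented market. In a \emph{variety market}, an allocation is a finite Borel measure $x$ on a compact metric space $Y$ of varieties, and it costs $c(x(Y))$. Buyer $\omega$ values it at $\int\theta(\omega,y)\,x(dy)$. The function $\theta$ is jointly measurable with values in $[0,\bar r]$, and $\theta(\omega,\cdot)$ attains its maximum at a measurable favorite variety. This maximum is the buyer's value index. Menus and outcomes are defined as before. The space $Y$ may be infinite and is part of the description of the market.

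\begin{theorem}[The surplus set for a given value distribution]\label{thm:geometry}
Fix a benchmark $c$ and a distribution $F$ on $[0,\bar r]$.
\begin{enumerate}[label=(\roman*)]
\item The set of outcomes of variety markets with value distribution $F$ is exactly $\mathcal R(F)$.
\item The benchmark is admissible for the two-good technology $C_K(x)=K|x|+c(|x|)$ on $\R^2_+$, where $K\geq0$. If $F$ has finite support and $K$ is large, every point of $\mathcal K(F)$ is an outcome of a market with value distribution $F$ under $C_K$.
\item If $c$ is strictly convex on its domain, then for arbitrary $F$ every point of $\mathcal K(F)$ is a limit of outcomes of markets with value distribution $F$ under the technologies $C_K$.
\end{enumerate}
\end{theorem}

The frontier is reached by giving each segment its own product. Buyers then reveal their segment at no cost in rent. Theorem~\ref{thm:main} says that no more intricate arrangement of tastes does better for consumers.

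Tastes can do more than segments to suppress rents. Suppose that $c(s)=s^2/2$ and that $F$ has two types, both served. Every nontrivial segmentation then raises profit, so consumers keep a positive rent at profit $\Plo(F)$. Part (i) nevertheless attains $(0,\Plo(F))$. We add damaged varieties that are worth exactly the virtual value to the buyers for whom they are intended. The seller is then indifferent between paying information rents and destroying the same amount of surplus, and the construction selects the second menu.

\section{Optimal Market Composition}

We now let $F$ vary. Let $\mathcal V$ be the set of outcomes of benchmark markets with types in $[0,\bar r]$. This is the private-value surplus set of Kyriazis (2026). Let $\mathcal V_C$ be the set of outcomes under $C$ of markets in which $S(\theta)\leq\pi(\bar r)$.

For a random variable $Z$ in $[0,\bar r]$ with tail $T(z):=\Pr(Z\geq z)$, define
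\[
 \mathcal P(T):=\int_0^{\bar r}q(z)T(z)\,dz,\qquad
 \mathcal W(T):=\int_{[0,\bar r]}\int_b^{\bar r}
 T(z)\log\frac{T(b)}{T(z)}\,dz\,dq(b),
\]
where the integrand is zero if $T(z)=0$.

\begin{theorem}[Free composition]\label{thm:composition}
For every benchmark $c$:
\begin{enumerate}[label=(\roman*)]
\item The set $\mathcal V$ is compact and convex, and
\[
 \mathcal V=\Bigl\{(w,p):0\leq p\leq\pi(\bar r),\
 0\leq w\leq\max_{\mathcal P(T)=p}\mathcal W(T)\Bigr\}.
\]
\item If $c$ is admissible for $C$, then $\mathcal V_C\subseteq\mathcal V$. Equality holds for the technologies in Proposition~\ref{prop:benchmarks}(i), provided the cone is not $\{0\}$.
\item Each Pareto efficient point of $\mathcal V$ determines a unique value distribution. Every market with $S(\theta)\leq\pi(\bar r)$ that attains the point, under any technology for which $c$ is admissible, has this value distribution.
\end{enumerate}
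\end{theorem}

The functionals $\mathcal W$ and $\mathcal P$ are consumer surplus and profit in the regular market whose virtual value is distributed as $Z$. Profit is linear in $T$. Consumer surplus is an integral of negative relative entropies, so it is concave in $T$. Pooling the virtual values of several segments therefore produces one market with the same profit and weakly higher consumer surplus. In this way, Theorem~\ref{thm:main} replaces tastes by segments, and concavity replaces segments by a single market.

\section{Conclusion}

For a seller with convex, type-independent costs, the distribution of first-best surplus restricts the outcome of screening in any dimension. The restriction is the segmentation frontier of a one-good benchmark, and convexity of the value index is exactly the condition under which it applies. The bound is sharp over the technologies that share a benchmark, although a particular technology need not attain it. Whether a similar comparison holds when buyers also differ in the cost of serving them, or when several buyers compete, is left open.

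\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, M. (1996). Multiproduct nonlinear pricing. \emph{Econometrica} 64, 51--75.

Bergemann, D., B. Brooks, and S. Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105, 921--957.

Bergemann, D., T. Heumann, and S. Morris (2023). The optimality of constant mark-up pricing. arXiv:2301.13827.

Bergemann, D., T. Heumann, and M. C. Wang (2026). Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366.

Condorelli, D. and B. Szentes (2020). Information design in the holdup problem. \emph{Journal of Political Economy} 128, 681--709.

Debreu, G. (1976). Least concave utility functions. \emph{Journal of Mathematical Economics} 3, 121--129.

Deneckere, R. and R. P. McAfee (1996). Damaged goods. \emph{Journal of Economics \& Management Strategy} 5, 149--174.

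Haghpanah, N. and J. Hartline (2014). Multi-dimensional virtual values and second-degree price discrimination. arXiv:1404.1341.

Haghpanah, N. and R. Siegel (2022). The limits of multiproduct price discrimination. \emph{American Economic Review: Insights} 4, 443--458.

Kechris, A. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Kyriazis, P. (2026). Designing markets for screening: Optimal composition and the geometry of surplus. arXiv:2604.09340.

Mussa, M. and S. Rosen (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18, 301--317.

Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

Rochet, J.-C. and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66, 783--826.

Wilson, R. (1993). \emph{Nonlinear Pricing}. Oxford University Press.

Yang, F. (2026). Screening frontiers. arXiv:2602.20087.
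\par\endgroup

\newpage
\section*{\LARGE Appendix}
\appendix

\section{The Comparison Theorem}

We first bound multidimensional outcomes by $\Lambda_F$. We then show that segmentation attains $\Lambda_F$ and deduce the results of Section 3.

\subsection{Scale and production plans}

Suppose that $\rho$ is convex. Call $(x,m,s)\in\R^n\times\R\times\R_+$ a \emph{plan} if
\begin{equation}\label{eq:plan}
 \theta\cdot x-m\leq s\rho(\theta)\qquad\text{for all }\theta\in\R^n.
\end{equation}
Here $s$ is scale and $m$ is the cost of other inputs. The plans form a closed convex cone.

\begin{lemma}[Factorization of cost]\label{lem:plans}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every plan satisfies $C(x)\leq m+c(s)$.
\item Each $x$ with $C(x)<\infty$ belongs to a plan with $C(x)=m+c(s)$.
\item Each $\theta$ has a plan $(y,\kappa,1)$ with $\theta\cdot y-\kappa=\rho(\theta)$.
\end{enumerate}
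The plans in (ii) and (iii) can be chosen measurably.
\end{lemma}

\begin{proof}
For a plan, $\theta\cdot x-m-c(s)\leq\pi(\rho(\theta))=S(\theta)$ for all $\theta$. Since $C$ is the convex conjugate of $S$, this gives (i).

For (ii), let $g(v):=\sup\{\theta\cdot x:\rho(\theta)\leq v\}$ for $v\geq0$. Convexity of $\rho$ makes $g$ concave, and $0\leq g(v)\leq C(x)+\pi(v)$. The right side is finite and convex on $\R$. By separation, there is an affine function with
\[
 g(v)\leq m+sv\quad(v\geq0),\qquad m+sv\leq C(x)+\pi(v)\quad(v\in\R).
\]
The first inequality gives \eqref{eq:plan}. The second gives $s\geq0$, by letting $v\to-\infty$, and then $m+c(s)\leq C(x)$, by conjugacy.

Every plan has $m\geq0$, as $\rho(0)=0$. The pairs $(m,s)$ in (ii) thus form a nonempty compact set for each $x$, and the graph of these sets is Borel. Such a correspondence has a Borel selection (Kechris 1995, Theorem 18.18). For (iii), let $y$ be the subgradient of $\rho$ at $\theta$ with least norm, and put $\kappa:=\theta\cdot y-\rho(\theta)$.
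\end{proof}

\subsection{Blending with a benchmark menu}

\begin{lemma}[Upward distortions]\label{lem:H}
For all $r,a\geq0$, we have $H_\beta(r,a)\geq\beta\pi(r)=H_\beta(r,q(r))$. If $a\leq q(r)$, then $H_\beta(r,a)$ is the maximum of $J(r,a;\cdot)$ over all of $\mathcal G$.
\end{lemma}

\begin{proof}
At $z=r$ we have $J=\beta\pi(r)$. For $(z,s)\in\mathcal G$ with $z\neq r$, the chord slope $\sigma:=(\pi(r)-\pi(z))/(r-z)$ satisfies $s\leq\sigma\leq q(r)$ if $z<r$, and the reverse inequalities if $z>r$. Hence
\[
 J(r,q(r);z,s)-\beta\pi(r)=(r-z)\bigl[(s-\sigma)+\alpha(\sigma-q(r))\bigr]\leq0.
\]
Finally, $J$ increases in $a$ when $z>r$. Such pairs therefore give at most $\beta\pi(r)$ whenever $a\leq q(r)$.
\end{proof}

\begin{lemma}[The blending inequalities]\label{lem:blend}
Let $(w,p)$ be an outcome of a market with value distribution $F$. Suppose that $c$ is admissible, or that the market is a variety market. Then $w\geq0$, $w+p\leq\Pup(F)$, and for all $a\in\mathcal A$ and $\beta<1$,
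\begin{equation}\label{eq:blend}
 p\geq\E_F[ra-A-c(a)],\qquad
 w+\beta p\leq\E_F[H_\beta(r,a(r))+\alpha A(r)].
\end{equation}
\end{lemma}

\begin{proof}
The first two claims are immediate. Let $(x,t)$ be the optimal menu, put $r=\rho(\theta)$, and take the plans $(x,m,s)$ and $(y,\kappa,1)$ of Lemma~\ref{lem:plans}. In a variety market, take $m=\kappa=0$ and $s=x(Y)$, and let $y$ be one unit of the favorite variety. These choices have all the properties used below.

Participation and \eqref{eq:plan} give
\begin{equation}\label{eq:surplus}
 t-C(x)\leq\theta\cdot x-C(x)\leq rs-c(s)\leq\tfrac12[\pi(2\bar r)-c(s)].
\end{equation}
Optimal profit is nonnegative, so $c(s)$ and every term in \eqref{eq:surplus} are integrable.

Consider the assignment $\tilde x=a(r)y$ and $\tilde t=\theta\cdot\tilde x-A(r)$. A buyer of type $\theta'$ and index $r'$ who takes this contract obtains
\[
 A(r)+a(r)(\theta'-\theta)\cdot y\leq A(r)+a(r)(r'-r)\leq A(r').
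\]
Since $A\geq0$, the assignment is a menu. So is $(1-\varepsilon)(x,t)+\varepsilon(\tilde x,\tilde t)$ for $\varepsilon\in(0,1]$. Its allocation belongs to the plan $(1-\varepsilon)(x,m,s)+\varepsilon a(y,\kappa,1)$. By Lemma~\ref{lem:plans}(i) and optimality,
\[
 p\geq\E\bigl[(1-\varepsilon)(t-m)+\varepsilon(ra-A)-c(s+\varepsilon(a-s))\bigr].
\]
Taking $\varepsilon=1$ gives the first inequality in \eqref{eq:blend}. Using $p=\E[t-m-c(s)]$, we can rewrite the last display as
\[
 p\geq\E[ra-A-c(s)-D_\varepsilon],\qquad
 D_\varepsilon:=\frac{c(s+\varepsilon(a-s))-c(s)}{\varepsilon}.
\]
As $\varepsilon\downarrow0$, the quotients $D_\varepsilon\leq c(\bar s)$ decrease to a limit $D$. By monotone convergence, the inequality holds with $D$ in place of $D_\varepsilon$. In particular, $D$ is integrable.

Almost surely, then, $D=z(a-s)$ for some $z$ with $(z,s)\in\mathcal G$. If $s\neq a$, take the one-sided derivative of $c$ at $s$ on the side of $a$. If $s=a$, such a $z$ exists because $s\leq\bar s$. Write $w+\beta p=(w+p)-\alpha p$ and use \eqref{eq:surplus} to obtain
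\[
 w+\beta p\leq\E\bigl[rs-c(s)-\alpha\{ra-A-c(s)-D\}\bigr].
\]
Since $c(s)=zs-\pi(z)$, the integrand equals $J(r,a;z,s)+\alpha A$. Lemma~\ref{lem:H} completes the proof.
\end{proof}

\subsection{Segmentations attain the bound}

We record a benchmark market and an optimal menu by the joint law $o$ of $(r,s,t)$. By (B3), $s\leq\bar s$ almost surely. An optimal menu leaves no rent at the bottom of the support, so also $0\leq t\leq\bar r\bar s$. Let $\mathcal O$ be the set of laws on $[0,\bar r]\times[0,\bar s]\times[0,\bar r\bar s]$ such that the points of the support satisfy the incentive and participation constraints and $\E_o[t-c(s)]=\Plo(F_o)$. Here $F_o$ is the law of $r$. Formally, a segmentation of $F$ is a probability measure on $\mathcal O$ under which $F_o$ averages to $F$.

\begin{lemma}[Compactness]\label{lem:compact}
The set $\mathcal O$ is weakly compact. The correspondence $\mathcal K$ has a closed graph and compact convex values. The profits in $\mathcal K(F)$ fill $[\Plo(F),\Pup(F)]$, and $(0,\Pup(F))\in\mathcal K(F)$.
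\end{lemma}

\begin{proof}
Moving $F$ by $\delta$ in the L\'evy metric changes each maximum in \eqref{eq:profit} by at most $(1+\bar r)\delta$. Thus $\Plo$ is weakly continuous. Each support point of a weak limit is a limit of support points, so the constraints pass to the limit. The cost $c$ is continuous on $[0,\bar s]$. Hence $\mathcal O$ is closed, and therefore compact.

The probability measures on $\mathcal O$ form a compact convex set, on which the average distribution and average payoffs are continuous and affine. This proves the second claim. By \eqref{eq:profit}, $\Plo$ is convex, so no segmentation earns less than $\Plo(F)$. The trivial segmentation earns $\Plo(F)$, and revealing $r$ gives $(0,\Pup(F))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
The benchmark is admissible for itself, with $\rho(\theta)=\theta^+$. Applying Lemma~\ref{lem:blend} to each segment and averaging shows that the maximum is at most $\Lambda_F(\beta)$. For the reverse inequality, suppose first that $F$ has types $r_1<\dots<r_N$ with masses $f_i>0$.

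\medskip\noindent\emph{1. The minimizing schedule.}
Put $d_i:=(r_{i+1}-r_i)\sum_{l>i}f_l$, with $d_N=0$. Minimize
\[
 \Phi(a):=\sum_if_iH_\beta(r_i,a_i)+\alpha\sum_id_ia_i
\]
over the cone $0\leq a_1\leq\dots\leq a_N$. By Lemma~\ref{lem:H}, replacing $a_i$ with $\min\{a_i,q(r_i)\}$ does not raise $\Phi$. There is thus a minimizer $a^*$ with $a_i^*\leq q(r_i)$. Extend it to a right-continuous step function that is zero below $r_1$. This function lies in $\mathcal A$, and its value in the program for $\Lambda_F(\beta)$ is $\Phi(a^*)$.

Since $\Phi$ is finite and convex, it has a subgradient $g$ at $a^*$ with $g\cdot a^*=0$ and $g\cdot a\geq0$ on the cone. The subdifferential of $H_\beta(r_i,\cdot)$ is the convex hull of the slopes $-\alpha(r_i-z)$ at its maximizers. We can therefore split type $i$ into at most two groups, with masses $f_{ij}>0$ and maximizers $(z_{ij},s_{ij})$, so that
\[
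 g_i=\alpha\Bigl[d_i-\sum_jf_{ij}(r_i-z_{ij})\Bigr].
\]
Test $g$ against the indicator of $\{i\geq k\}$ and use $\sum_{i\geq k}d_i=\sum_{i\geq k}f_i(r_i-r_k)$. This gives
\begin{equation}\label{eq:tail}
 \sum_{i\geq k}\sum_jf_{ij}(z_{ij}-r_k)\geq0\qquad\text{for every }k.
\end{equation}
The equality $g\cdot a^*=0$ gives
\begin{equation}\label{eq:value}
 \Phi(a^*)=\sum_{i,j}f_{ij}\bigl[(r_i-z_{ij})s_{ij}+\beta\pi(z_{ij})\bigr].
\end{equation}

\medskip\noindent\emph{2. Monotonicity.}
Let $(z,s)$ and $(z',s')$ be maximizers for types $r_i<r_l$. By Lemma~\ref{lem:H}, both maximize over all of $\mathcal G$. Adding the two optimality inequalities yields
\[
 (r_l-r_i)(s'-s)+\alpha(a_l^*-a_i^*)(z'-z)\geq0.
\]
If $s'<s$, monotonicity of $\mathcal G$ gives $z'\leq z$, a contradiction. Hence $s'\geq s$.

\medskip\noindent\emph{3. Building the segments.}
We place types in the order $k=N,\dots,1$. Each segment contains at most one group of each type. We maintain the following property: for each type $r$ present in a segment, the mean of $z$ among its members of type at least $r$ equals $r$.

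Suppose that all types above $r_k$ have been placed. Write $M$ for the mass of an existing segment and $\ell$ for its lowest type. Summing over segments and using \eqref{eq:tail},
\[
 B:=\sum M(\ell-r_k)=\sum_{i>k}\sum_jf_{ij}(z_{ij}-r_k)
 \geq\sum_jf_{kj}(r_k-z_{kj}).
\]
A group with $z_{kj}=r_k$ forms a new segment. For a group with $z_{kj}<r_k$, split off the fraction $f_{kj}(r_k-z_{kj})/B$ of every existing segment. These fractions sum to at most one. To each piece, of mass $M'$ and lowest type $\ell$, add mass $M'(\ell-r_k)/(r_k-z_{kj})$ of the group. This places the whole group and preserves the property.

In each final segment, the top type has $z=r$. Any other type $r$, with successor $r'$, has
\[
 z=r-(r'-r)\,\frac{\text{mass above }r}{\text{mass at }r}.
\]
So $z$ is the usual discrete virtual value. The downward incentive constraints and participation bound profit by the mean of $\pi(z)$. The qualities $s_{ij}$ maximize virtual surplus and are nondecreasing by Step 2. With binding downward constraints they attain the bound, and consumer surplus is the mean of $(r-z)s$. By \eqref{eq:value}, the segmentation has $w+\beta p=\Phi(a^*)\geq\Lambda_F(\beta)$.

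\medskip\noindent\emph{4. Arbitrary distributions.}
Round $r$ down to a multiple $r_\delta$ of $\delta$. Let $F_\delta$ be the law of $r_\delta$, and let $a^*$ be its step function from Step 1. Almost surely $a^*(r)=a^*(r_\delta)\leq q(r_\delta)$. By Lemma~\ref{lem:H}, both $H_\beta(r,a^*(r))$ and $H_\beta(r_\delta,a^*(r))$ are maxima over the same set $\{(z,s)\in\mathcal G:z\leq\bar r\}$. They thus differ by at most $(1+\alpha)\bar s\delta$. Also $A(r)-A(r_\delta)\leq\bar s\delta$. Hence some point of $\mathcal K(F_\delta)$ has
\[
 w+\beta p\geq\Lambda_F(\beta)-(1+2\alpha)\bar s\delta.
\]
Let $\delta\to0$ and apply Lemma~\ref{lem:compact}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{(i) implies (ii).}
We show that any pair $(w,p)$ satisfying the conclusions of Lemma~\ref{lem:blend} lies in $\mathcal R(F)$. By (B2), $\Plo(F)\leq p\leq\Pup(F)$. For $\beta<1$, Proposition~\ref{prop:formula} gives
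\[
 w+\beta p\leq\max_{p'}\{\Gamma_F(p')+\beta p'\}.
\]
For $\beta\geq1$ the same holds, because $w+\beta p\leq\beta\Pup(F)$ and $(0,\Pup(F))\in\mathcal K(F)$. By Lemma~\ref{lem:compact}, $\Gamma_F$ is concave and upper semicontinuous. It is therefore the infimum of its affine majorants, and $w\leq\Gamma_F(p)$.

\medskip\noindent\emph{(ii) implies (iii).}
Finiteness of $S$ makes $C$ superlinear. As $C$ is also lower semicontinuous, a two-type market has an optimal menu, to which (ii) applies.

\medskip\noindent\emph{(iii) implies (i).}
Suppose that $\theta_L=\lambda\theta_H+(1-\lambda)\theta_0$ with $\lambda\in(0,1)$, and that the corresponding indices satisfy $r_L>\lambda r_H+(1-\lambda)r_0$. Label the endpoints so that $r_H\geq r_0$. Convexity of $S$ then gives $r_H\geq r_L$.

Put mass $\lambda$ on $\theta_H$ and $1-\lambda$ on $\theta_L$. In any menu, the rent of $\theta_H$ is at least $(\theta_H-\theta_L)\cdot x_L$. Profit is therefore at most
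\[
 \lambda S(\theta_H)+(1-\lambda)[\theta_0\cdot x_L-C(x_L)]
 \leq\lambda\pi(r_H)+(1-\lambda)\pi(r_0).
\]
In the benchmark, the low type has virtual value $z=(r_L-\lambda r_H)/(1-\lambda)>r_0\geq0$. Thus $\Plo(F)=\lambda\pi(r_H)+(1-\lambda)\pi(z)$ is strictly larger, and (iii) fails. \qed

\subsection{Admissible benchmarks}

\begin{proof}[Proof of Proposition~\ref{prop:benchmarks}]
In (i), $\rho$ is the support function of the intersection of the cone with the unit ball, so it is convex.

For (ii), fix $y\neq0$ with $C(y)<\infty$. Then $g(s):=C(sy)=\sum_jb_js^{\eta_j}$ with $b_j\geq0$ and $1\leq\eta_j\leq\eta$. Finiteness of $S$ gives $g''>0$ for $s>0$. Let $\pi_y(v):=\max_{s\geq0}\{vs-g(s)\}$, which vanishes for $v\leq g'(0)$. At $v=g'(s)$ with $s>0$, we have $\pi_y=sg'-g$, $\pi_y'=s$, and $\pi_y''=1/g''$. Comparing terms gives $s^2g''\leq\eta(sg'-g)$, that is, $(\pi_y')^2\leq\eta\pi_y\pi_y''$. Hence $\pi_y^{1-1/\eta}$ is convex and increasing above $g'(0)$, and so is convex on $\R$. The index $\rho$ is a positive multiple of $\sup_y\pi_y(\theta\cdot y)^{1-1/\eta}$, which is convex.

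For (iii), Debreu (1976) shows that if an ordering of a convex set has a continuous concave representation, then it has one of which all others are concave transformations. Apply this to $-S$. We obtain a convex $\rho^*$, ordinally equivalent to $S$, of which every such convex function is a convex transformation. Normalize $\rho^*(0)=0$, so that its range is $[0,\infty)$. Then $S=\pi^*\circ\rho^*$, where $\pi^*$ is convex and strictly increasing with $\pi^*(0)=0$. Extend $\pi^*$ by zero. Its conjugate $c^*$ is an admissible benchmark.

If $c$ is also admissible, $\pi^{-1}\circ S$ is a convex transformation of $\rho^*$. So $\pi^{-1}\circ\pi^*$ is convex, and $c$ is admissible for the technology $c^*$. Apply Lemma~\ref{lem:blend} to each segment of a segmentation under $c^*$ and average. The inequalities are linear in the distribution, so they hold for the aggregate. By Section~\ref{app:main}, the aggregate payoff lies in the region of $c$.
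\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quadratic}]
For $a\leq r$, we have $H_0(r,a)=(r-a)^2/4$. Moreover $\E_FA\geq\E_F[ha]$, with equality if $a$ vanishes below the support. The expression $(r-a)^2/4+ha$ is minimized over $a\geq0$ at $a=(r-2h)^+$, where it equals $(r^2-a^2)/4$. This schedule extends to an element of $\mathcal A$ that vanishes below the support. The stated bound is therefore $\Lambda_F(0)$. Sharpness is proved at the end of Appendix~\ref{app:geometry}.
\end{proof}

\section{The Surplus Set for a Given Value Distribution}\label{app:geometry}

This section proves Theorem~\ref{thm:geometry}. By Lemma~\ref{lem:blend} and Section~\ref{app:main}, every outcome of a variety market lies in $\mathcal R(F)$. It remains to construct markets.

\subsection{Segments as varieties}

Given a segmentation of $F$, let $Y=\mathcal O$. A buyer is a segment $o$ together with a point $(r,s,t)$ of its support. He values variety $o$ at $r$ and all other varieties at zero. Offer him $s$ units of variety $o$ at price $t$. Prices are nonnegative, so no buyer gains from another segment's contract.

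This menu is optimal. Indeed, restrict any menu to the buyers of segment $o$ and delete all other varieties. The result is a benchmark menu with weakly lower cost, which earns at most $\Plo(F_o)$. Thus every point of $\mathcal K(F)$ is an outcome.

The same argument shows that two variety markets whose optimal menus have nonnegative prices can be placed on disjoint sets of varieties, and that their outcomes then average. The region $\mathcal R(F)$ is the convex hull of $\mathcal K(F)$ and the point $(0,\Plo(F))$. For part (i), it now suffices to attain this point with nonnegative prices.

\subsection{Minimum profit with no rent}

Let buyers be uniform ranks $u\in(0,1)$, and let $Y=\{*\}\cup[0,\bar r]$. Buyer $u$ values the variety $*$ at $Q(u)$. He values the damaged variety $b\in[0,\bar r]$ at $b\,\mathbf 1\{b\leq\phi(u)\}$. Since $\phi\leq Q$, the value distribution is $F$.

If $\phi(u)>0$, sell him $q(\phi(u))$ units of variety $\phi(u)$ at a unit price of $\phi(u)$. Otherwise sell him nothing. Each buyer gets zero from his own contract and at most zero from any other. Profit is $\int\pi(\phi)=\Plo(F)$.

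To prove optimality, take any menu with finite profit. Let $s(u)$ be total quantity, $\xi(u)$ the quantity of $*$, and $U(u)$ the rent. Profit from buyer $u$ is at most
\[
 Q\xi+\phi^+(s-\xi)-c(s)-U\leq\pi(\phi)+(Q-\phi)\xi-U.
\]
It therefore suffices to show that
\begin{equation}\label{eq:rent}
 \int_0^1(Q-\phi)\xi\,du\leq\int_0^1U\,du.
\end{equation}
A buyer with a weakly higher $\phi$ values every damaged variety weakly more. Hence
\begin{equation}\label{eq:ic}
 U(v)\geq U(u)+[Q(v)-Q(u)]\xi(u)\qquad\text{whenever }\phi(v)\geq\phi(u).
\end{equation}
In particular, $U$ is nondecreasing. Its Stieltjes measure $\mu$ on $(0,1)$ satisfies $\int(1-u)\,d\mu\leq\int U\,du$.

\medskip\noindent\emph{The contact set.}
At almost every $u$ with $R(u)=\widehat R(u)$, the functions $R$, $Q$, and $U$ are differentiable. There $R-\widehat R$ has a minimum, so $(1-u)Q'=Q-\phi$. By \eqref{eq:ic}, $U'\geq Q'\xi$. Thus $(Q-\phi)\xi\leq(1-u)U'$ almost everywhere on this set.

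\medskip\noindent\emph{An ironing interval.}
Let $I=(u_0,u_1)$ be a component of $\{R>\widehat R\}$, on which $\phi$ equals a constant $\gamma$. Terms with the factor $1-u_1$ are omitted if $u_1=1$. For every $P\geq Q(u_0)$,
\begin{equation}\label{eq:step}
 \int_I(Q-\gamma)\mathbf 1\{Q\geq P\}\,du
 \leq\int_I(Q-P)^+\,du+(1-u_1)(Q(u_1)-P)^+.
\end{equation}
This is clear if $Q<P$ on $I$. Otherwise put $v:=\inf\{u\in I:Q(u)\geq P\}$. The right side minus the left is $R(v)-(1-v)P$, which is nonnegative because $Q(v)\geq P$.

Define $V(r):=\sup_{u\in I}\{U(u)+(r-Q(u))\xi(u)\}$, a nondecreasing convex function. Inequality \eqref{eq:ic} holds in both directions within $I$. So $V(Q(u))=U(u)$ and $\xi(u)\leq V'_+(Q(u))$ on $I$. Also $V(Q(u_0))=U(u_0+)$, and $V(Q(u_1))\leq U(u_1)$ if $u_1<1$. For $r\geq Q(u_0)$, the function $V(r)-V(Q(u_0))$ is a nonnegative mixture of the functions $(r-P)^+$ with $P\geq Q(u_0)$. Integrate \eqref{eq:step} against this mixture, noting that $Q\geq\gamma$ on $I$. We get
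\[
 \int_I(Q-\gamma)\xi\,du
 \leq\int_I[U-U(u_0+)]\,du+(1-u_1)[U(u_1)-U(u_0+)]
 \leq\int_{(u_0,u_1]}(1-u)\,d\mu.
\]

The intervals $(u_0,u_1]$ are disjoint and meet the contact set in countably many points. Since $d\mu\geq U'\,du$, summing over them and the rest of the contact set proves \eqref{eq:rent}. This completes part (i).

\subsection{Two goods}

Under $C_K$, we have $S(\theta)=\pi(|\theta^+|-K)$. So $\rho(\theta)=(|\theta^+|-K)^+$, which is convex.

Take a segmentation with finitely many segments. Choose distinct unit vectors $e_j\in\R_+^2$, one for each segment. Take $K$ so large that $(K+\bar r)\,e_i\cdot e_j\leq K$ for $i\neq j$. A buyer with data $(r,s,t)$ in segment $j$ is given the type $(K+r)e_j$, whose index is $r$, and the contract $(se_j,\ t+Ks)$. Payoffs within each segment are unchanged. A contract meant for another segment yields at most $-t\leq0$.

Conversely, restrict any menu $(x,t)$ to segment $j$. Then $(e_j\cdot x,\ t-Ke_j\cdot x)$ is a benchmark menu. Its profit is weakly higher, since $0\leq e_j\cdot x\leq|x|$. The constructed menu is therefore optimal.

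If $F$ has $N$ support points, the type distribution and payoffs of a segment lie in a compact subset of an affine space of dimension $N+1$. By Carath\'eodory's theorem, each point of $\mathcal K(F)$ needs at most $N+2$ segments. This proves part (ii).

If $c$ is strictly convex, (B3) shows that a segment's payoffs depend only on its type distribution. By Lemma~\ref{lem:compact}, this dependence is continuous, and hence uniformly continuous in the Wasserstein metric. Partition the distributions on $[0,\bar r]$ into finitely many Borel cells of small diameter, and pool the segments in each cell. Balls in this metric are convex, so each pooled segment is close to all of its components. The result is a finite segmentation of $F$ with nearly the same payoffs. This proves part (iii). \qed

Finally, let $C(x)=|x|^2/2$ on $\R^n_+$. The same construction works with $K=0$ and coordinate vectors $e_j$, once $n$ is at least the number of segments. This gives the sharpness claim in Corollary~\ref{cor:quadratic}.

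\section{Free Composition}

\begin{proof}[Proof of Theorem~\ref{thm:composition}]
\emph{1. The entropy formula.}
Given $T$, let $\zeta$ be the quantile function of $Z$ and put
\[
 Q_T(u):=\frac1{1-u}\int_u^1\zeta(v)\,dv.
\]
This is the reconstruction used by Kyriazis (2026). It is a quantile function with values in $[0,\bar r]$, its revenue curve is concave, and its virtual value is $\zeta$. The qualities $q(\zeta)$ are optimal. They give profit $\E\pi(Z)=\mathcal P(T)$ and consumer surplus $\int(Q_T-\zeta)q(\zeta)\,du$.

Write $q(\zeta)=\int\mathbf 1\{\zeta\geq b\}\,dq(b)$. Fix $b$ with $\tau:=T(b)>0$. By Fubini's theorem,
\[
 \int_{1-\tau}^1(Q_T-\zeta)\,du
 =\int_{1-\tau}^1\zeta(v)\Bigl[\log\frac{\tau}{1-v}-1\Bigr]dv
 =\int_b^{\bar r}T(z)\log\frac{\tau}{T(z)}\,dz.
\]
The last equality uses $\zeta(v)=b+\int_b^{\bar r}\mathbf 1\{\zeta(v)\geq z\}\,dz$ on this range, and the fact that the bracket integrates to $y\log(\tau/y)$ over $[1-y,1]$. Consumer surplus is thus $\mathcal W(T)$, and $(\mathcal W(T),\mathcal P(T))\in\mathcal V$.

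Conversely, take any benchmark outcome $(w,p)$, and let $T$ be the tail of $\phi^+$. Then $p=\mathcal P(T)$ and $Q_T\geq R/(1-u)\geq Q\geq\phi^+$. By (B3),
\begin{equation}\label{eq:regularize}
 w=\int(Q-\phi^+)s\,du\leq\int(Q-\phi^+)q(\phi^+)\,du
 \leq\int(Q_T-\phi^+)q(\phi^+)\,du=\mathcal W(T).
\end{equation}

\medskip\noindent\emph{2. Convexity.}
The set $\mathcal V$ is compact as a continuous image of $\mathcal O$. By Step 1, its greatest consumer surplus at profit $p$ is $\max_{\mathcal P(T)=p}\mathcal W(T)$. The function $(x,y)\mapsto y\log(x/y)$ is continuous and concave on $\{0\leq y\leq x\leq1\}$. So $\mathcal W$ is concave. Since $\mathcal P$ is linear, the maximum is concave in $p$.

Now mix a maximizing law of $Z$ with the point mass at $\pi^{-1}(p)$, for which $\mathcal W=0$. Profit stays at $p$, and $\mathcal W$ is continuous in the mixing weight. Every smaller nonnegative consumer surplus is therefore attained. This proves (i).

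\medskip\noindent\emph{3. Many goods.}
By (i), $\mathcal K(F)\subseteq\mathcal V$, and hence $\mathcal R(F)\subseteq\mathcal V$, for every $F$ on $[0,\bar r]$. Theorem~\ref{thm:main} gives $\mathcal V_C\subseteq\mathcal V$.

Suppose that $C(x)=c(\|x\|)$ on a nontrivial cone. Choose a unit vector $y$ in the cone and a vector $e$ with $e\cdot y=1$ and $e\cdot x\leq\|x\|$ for all $x$. Then $\rho(re)=r$ for $r\geq0$. When types are $re$, a benchmark menu is reproduced by $x=sy$. Conversely, in any menu $e\cdot x$ is nondecreasing in $r$. Assign the quality $(e\cdot x)^+$, with the smallest rents that implement it. This gives a benchmark menu with weakly higher surplus and weakly lower rents. Optimal benchmark menus thus remain optimal, and $\mathcal V\subseteq\mathcal V_C$. This proves (ii).

\medskip\noindent\emph{4. Uniqueness.}
An efficient point of the convex set $\mathcal V$ maximizes $\lambda_1w+\lambda_2p$ for some nonzero $(\lambda_1,\lambda_2)\geq0$. The maximum is positive. We claim that all benchmark markets attaining it have the same type distribution. If $\lambda_1=0$, this distribution is the point mass at $\bar r$.

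Let $\lambda_1>0$, and suppose that $T_1$ and $T_2$ both maximize $\lambda_1\mathcal W+\lambda_2\mathcal P$. Concavity must hold with equality at their midpoint. By the equality case of the log-sum inequality, for $dq$-almost every $b$,
\[
 T_1(b)T_2(z)=T_2(b)T_1(z)\qquad\text{for almost every }z>b.
\]
If $q(0)>0$, take $b=0$ to get $T_1=T_2$. If $q(0)=0$, a maximizing law has no atom at zero, because deleting the atom and renormalizing would scale up both payoffs. Hence $T_i(0+)=1$. Since $q>0$ on $(0,\bar r]$, the measure $dq$ charges every interval $(0,\delta)$. Letting $b\downarrow0$ again gives $T_1=T_2$.

The maximizer $T^*$ is thus unique, and in both cases $q(Z)>0$ almost surely. A benchmark market attaining the maximum has $T=T^*$ and equality in \eqref{eq:regularize}. So $Q=Q_{T^*}$ almost everywhere, which proves the claim.

Finally, suppose that a market with value distribution $F$ on $[0,\bar r]$ attains the efficient point under a technology for which $c$ is admissible. By Theorem~\ref{thm:main}, some segmentation of $F$ also attains the maximum of $\lambda_1w+\lambda_2p$. Almost every segment must then attain it. These segments all have the same type distribution, and $F$ equals that distribution. This proves (iii).
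\end{proof}

\end{document}
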